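# Minimax rates for Cox regression with missing covariate data when censoring depends on the missing covariate

Claude

*Autonomous unpublished manuscript*

**Abstract**
Large sample theory for compatible multiple imputation in the Cox model leaves the missing at random mechanism unspecified, but requires censoring not to depend on the missing covariates. We determine the cost of dropping this requirement. In our setting the regressors are bounded, one block of covariates is missing at random with unknown probabilities bounded away from zero and one, the always observed covariates are categorical, and a positive fraction of the subjects is followed to the end of the study. We give a rank condition on the risk set means under which root-$n$ estimation remains possible without smoothness of the censoring hazard. When the condition fails, as it does if no covariate is always observed, the local minimax rate for the regression parameter is $n^{-1/3}$, whether or not the covariate distribution is known. If the censoring hazard is $s$-Hölder continuous in time, this rate becomes $n^{-(1+s)/3}\exp\{-\Theta(\sqrt{\log n})\}$ for $0<s<1/2$, and $n^{-1/2}$ for $s\ge 1/2$.

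**Keywords** Covariate dependent censoring · Imputation · Lower bound · Missing at random · Survival

## 1 Introduction

In the Cox model (Cox 1972), an event time is related to a vector of regressors $Z$ through the hazard function

$$\alpha(t)\exp(\beta^\top Z),\tag{1}$$

with an unspecified baseline hazard $\alpha$. With complete data, censoring may depend on the covariates in an arbitrary way. When some covariates are missing at random, the established methods restrict either the missingness or the censoring. Inverse probability weighting (Pugh et al. 1993) permits covariate dependent censoring but needs the probability of being a complete case. Augmented weighting needs one of two working models to be correct (Wang and Chen 2001). Kernel weighting, local averaging and nearest neighbour imputation rely on smoothness (Qi et al. 2005; Chen 2001; Hsu and Yu 2017). Likelihood methods (Chen and Little 1999) and imputation from a compatible model (Bartlett et al. 2015) ignore the missingness mechanism, and assume instead that censoring does not depend on the missing covariates. Under this condition, their Assumption 6, and given an asymptotically linear initial estimator, Eriksson et al. (2020) proved that frequentist multiple imputation is $\sqrt n$-consistent and asymptotically Gaussian. Zhang and Li (2026) treat a diverging number of covariates under independent censoring.

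It is natural to ask whether a better estimator could do without the censoring condition. Information calculations suggest no obstacle. Nan et al. (2004) derived the efficient score with unrestricted covariate dependent censoring and known sampling probabilities, and under missingness at random the information is the same when these probabilities are unknown. On the other hand, Robins and Ritov (1997) showed that a mean cannot be estimated uniformly consistently when the missingness and the outcome both depend arbitrarily on a continuous variable. Robins et al. (2009) gave lower bounds for that problem under smoothness, and Hou and Li (2026) study the effect of a rough design on conditional treatment effects. In survival analysis the follow-up time is such a continuous variable, even when all covariates are binary. These results do not give the answer for (1), however, because the model ties the covariates of the failures to those of the risk sets. We know of no earlier minimax result for this problem.

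In this paper, we find the local minimax rate when the regressors are bounded, there is a single missingness pattern, the always observed covariates are categorical, and the positivity conditions in the appendix hold. If the observed covariates satisfy a rank condition, they act as instruments and the rate is $n^{-1/2}$. Otherwise it is $n^{-1/3}$. Thus uniformly consistent estimation is possible, unlike in the problem of Robins and Ritov, but no method of imputation or weighting retains the usual rate. We also show how the rate improves with the smoothness of the censoring hazard, and that Hölder exponent $1/2$ is exactly what restores $n^{-1/2}$. Our results concern rates of convergence, and we do not derive limit distributions.

## 2 Cox regression with covariate dependent censoring

Let $W=(X,V)$ have distribution $\mu$. Here $V$ takes finitely many values and is always observed, while the vector $X$ may be missing. The regressors are $Z=z(W)\in\mathbb R^p$ for a known bounded function $z$, so interactions are allowed. We take $V$ constant if no covariate is always observed.

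Given $W$, the event time $\tilde T$ and the censoring time $U$ are independent. The event time has hazard (1) with $\alpha$ continuous, and $A(t)=\int_0^t\alpha(u)\,du$. The censoring time has hazard $\gamma(t,W)$ on $[0,\tau)$, and subjects still at risk at $\tau$ are censored. Put $T=\tilde T\wedge U$ and $\Delta=I(\tilde T\le U)$. The indicator $R$ of $X$ being observed satisfies

$$pr(R=1\mid T,\Delta,W)=\pi(T,\Delta,V).$$

We observe $n$ independent copies of $(T,\Delta,V,R,RX)$. The parameter is $\phi=(\beta,\alpha,\gamma,\pi,\mu)$. The censoring condition of Eriksson et al. (2020) states that $\gamma(t,w)$ does not depend on $x$.

For $0\le s\le1$, let

$$\|g\|_s=\sup_{t,w}|g(t,w)|+\sup_{t\ne t',\,w}\frac{|g(t,w)-g(t',w)|}{|t-t'|^s}.$$

For $s=0$ this is equivalent to the supremum norm and imposes no smoothness. Fix a parameter $\phi_0$, and let $\Phi_s(r)$ consist of all $\phi$ with

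$$\max\{|\beta-\beta_0|,\ \|\alpha-\alpha_0\|_\infty,\ \|\gamma-\gamma_0\|_s,\ \|\pi-\pi_0\|_\infty,\ \|\mu-\mu_0\|_{TV}\}\le r.\tag{2}$$

The local minimax error is

$$\varepsilon_n^*=\inf\Big\{\varepsilon:\ \text{some estimator }\hat\beta\text{ satisfies }\sup_{\phi\in\Phi_s(r)}pr_\phi(|\hat\beta-\beta|>\varepsilon)\le 1/4\Big\},$$

where estimators may be randomized.

## 3 Asymptotics

The rate is governed by the linear space

$$\mathcal N=\{b\in\mathbb R^p:\ \text{for each }t\in[0,\tau],\ E_{\phi_0}(b^\top Z\mid T\ge t,V=v)\text{ does not depend on }v\}.$$

The rank condition is $\mathcal N=\{0\}$.

**Theorem 1** *Let $\phi_0$ satisfy Assumptions 1–4 in the appendix, let $0\le s\le 1$, and let $r>0$ be sufficiently small. There are constants $0<c<C<\infty$ such that the following hold for all large $n$.*

*(a) If $\mathcal N=\{0\}$ or $s\ge1/2$, then $cn^{-1/2}\le\varepsilon_n^*\le Cn^{-1/2}$.*

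*(b) If $\mathcal N\ne\{0\}$ and $s=0$, then $cn^{-1/3}\le\varepsilon_n^*\le Cn^{-1/3}$.*

*(c) If $\mathcal N\ne\{0\}$ and $0<s<1/2$, then*

$$n^{-(1+s)/3}e^{-C\sqrt{\log n}}\le\varepsilon_n^*\le n^{-(1+s)/3}e^{-c\sqrt{\log n}}.$$

*The same bounds hold when $\mu=\mu_0$ is known.*

***Remark 1*** By the last assertion, a correct parametric model for the covariates does not change the rate. The centre $\phi_0$ may have constant hazards, independent censoring and data missing completely at random. The alternatives used in the lower bound have censoring hazards and response probabilities that oscillate rapidly in time. Part (a) shows that some roughness is necessary.

The results of Eriksson et al. (2020) concern a fixed parameter. The obstruction is present in that sense too.

**Proposition 1** *Assume the conditions of Theorem 1.*

*(a) Let $b\in\mathcal N$ be a unit vector and let $\epsilon>0$. There is a $c>0$ such that, for all large $n$, every test with rejection probability $a$ at $\phi_0$ has rejection probability at most $a+\epsilon$ at some $\phi\in\Phi_0(r)$ with $\beta=\beta_0+cn^{-1/3}b$.*

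*(b) Let $V$ be constant, $s<1/2$ and $a>(1+s)/3$. For every sequence of estimators there is a fixed $\phi\in\Phi_s(r)$ with $\mu=\mu_0$ at which $n^a(\hat\beta-\beta)$ is not bounded in probability.*

***Remark 2*** Taking $a=1/2$ in (b), no estimator is $\sqrt n$-consistent throughout that model. Hence neither the conclusion of Theorem 1 of Eriksson et al. (2020) nor their assumption on the initial estimator can extend to it.

The exponents have the following explanation. Small correlated oscillations of $\gamma$ and $\pi$ can change the composition of the risk sets without this being visible among the censored subjects. The greatest speed $D$ of such a hidden drift is roughly $n^{-s}$. If $b\in\mathcal N$, a change of $\beta$ by $\varepsilon b$ is offset by tilting the risk sets by $-\varepsilon b$. The tilt must be absent at time zero if $\mu$ is known. It must also be absent at $\tau$, where the complete survivors form a stratified random sample. Building it up and removing it takes time $h=\varepsilon/D$, and only the $nh$ or so failures in these two periods reveal the change. Setting $nh\varepsilon^2=1$ gives $\varepsilon=(D/n)^{1/3}$. The proofs are in the appendix.

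## 4 Estimation by imputation

Divide the subjects into strata according to $V$ and to whether they failed, were censored before $\tau$, or survived to $\tau$. If $T_i<\tau$, let $W_i^*$ be the covariate of the complete case in the same stratum with the nearest follow-up time, and put $Z_i^*=z(W_i^*)$. A complete case is its own donor. If $T_i=\tau$, let $Z_i^*$ be the average of $Z$ over the complete cases in the stratum. An arbitrary value of $X$ is used in a stratum without complete cases.

Our estimators rest on the identity

$$E\{\Delta e^{-\beta^\top Z}g(T,W)\}=\int_0^\tau E\{I(T\ge t)g(t,W)\}\alpha(t)\,dt,\tag{3}$$

which follows from (1) for every bounded $g$. Dividing by the relative risk in this way parallels the instrumental variable method of Mullahy (1997) for count data.

Let $m(t)=E(Z\mid T\ge t)$, and let $\hat m(t)$ be the average of the $Z_i^*$ with $T_i\ge t$. For $0<h\le\tau$, define $\hat\beta_h$ as a minimizer of the convex function

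$$M_n(b)=\frac1{nh}\sum_{i=1}^n\Delta_iI(T_i\ge\tau-h)\exp[-b^\top\{Z_i^*-\hat m(T_i)\}].\tag{4}$$

This estimator uses only late failures, whose risk sets consist mostly of survivors. Next, let

$$\hat A_v(t,b)=\sum_{i=1}^n\frac{\Delta_iI(T_i\le t,V_i=v)\exp(-b^\top Z_i^*)}{\sum_{l}I(T_l\ge T_i,V_l=v)}.$$

At $b=\beta$, each of these estimates $A(t)$ without using the value of $X$ for any censored subject. Define $\tilde\beta$ as a minimizer of $\max_{v,v'}\sup_t|\hat A_v(t,b)-\hat A_{v'}(t,b)|$ over $|b-\hat\beta_h|\le n^{-1/4}$, where $h=\tau n^{-1/3}$.

**Theorem 2** *Under the conditions of Theorem 1, the following hold uniformly over $\Phi_s(r)$.*

*(a) If $nh\to\infty$ and $hn^{-s}\to0$, then $\hat\beta_h-\beta=O_P\{(nh)^{-1/2}+hn^{-s}\}$.*

*(b) If $\mathcal N=\{0\}$, then $\tilde\beta-\beta=O_P(n^{-1/2})$.*

*(c) If $\hat\beta-\beta=O_P(a_n)$ with $a_n\to0$, then $\sup_t|\hat A_v(t,\hat\beta)-A(t)|=O_P(n^{-1/2}+a_n)$ for each $v$.*

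Taking $h=\tau n^{-\max(1-2s,0)/3}$ gives the rate $n^{-\min\{(1+s)/3,\,1/2\}}$. Theorem 2 therefore proves the upper bounds in Theorem 1(a) and (b). The further factor $e^{-c\sqrt{\log n}}$ in Theorem 1(c) requires a bias correction, given in Appendix A.5.

***Remark 3*** If $\gamma$ does not depend on $x$, it cancels from the conditional distribution of $X$ among the censored subjects. The proof of Theorem 2(a) then applies with $s=1$, however rough $\gamma$ is. The rate $n^{-1/2}$ is thus attained uniformly over the part of $\Phi_0(r)$ where the censoring condition holds, and the slower rates are due to dropping that condition.

## 5 Examples

If no covariate is always observed, then $\mathcal N=\mathbb R^p$. In particular, the log hazard ratio of a single, partially observed, binary covariate has minimax rate $n^{-1/3}$ when $s=0$.

Suppose next that $V$ enters the model as a factor and that $Z$ has a further component $Z_1$ involving $X$. Let neither the event hazard nor the censoring hazard depend on $X$ at $\phi_0$. Then $E(Z\mid T\ge t,V)=E(Z\mid V)$. There is a $b\neq0$ such that $b^\top Z$ equals $Z_1-E(Z_1\mid V)$ up to a constant, and this $b$ belongs to $\mathcal N$. The slow rates therefore apply at the null hypothesis that the missing covariate has no effect, however strongly $V$ predicts it.

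Finally, let $Z=(X,V)$ have independent binary components, let both coefficients of $\beta_0$ be nonzero, and let $\gamma_0$ be free of $x$. Then $p_v(t)=pr(X=1\mid T\ge t,V=v)$ satisfies

$$\operatorname{logit}p_v(t)=\operatorname{logit}pr(X=1)-A_0(t)e^{\beta_{02}v}(e^{\beta_{01}}-1).$$

A vector $b$ lies in $\mathcal N$ only if $b_1\{p_1(t)-p_0(t)\}+b_2=0$ for all $t$. Taking $t=0$ gives $b_2=0$, and then any $t>0$ gives $b_1=0$. Near such a parameter, root-$n$ estimation needs neither the censoring condition nor smoothness.

# A Appendix

## A.1 Assumptions

**Assumption 1** Each of the finitely many values of $V$ has positive $\mu_0$-probability, $z$ is bounded, and $\operatorname{var}(Z)$ is positive definite under $\mu_0$.

**Assumption 2** The baseline hazard $\alpha_0$ is continuous and strictly positive on $[0,\tau]$.

**Assumption 3** The censoring hazard $\gamma_0$ is bounded, bounded away from zero, and Lipschitz continuous in $t$ uniformly in $w$.

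**Assumption 4** The response probability $\pi_0$ is bounded away from zero and one.

Below, $c$ and $C$ are positive constants that depend only on $\phi_0,z,\tau,s$ and $r$. All $O_P$-terms are uniform over $\Phi_s(r)$. Write

$$\lambda(t,w)=\alpha(t)e^{\beta^\top z(w)},\qquad S(t,w)=pr(T\ge t\mid W=w)=\exp\Big\{-\int_0^t(\lambda+\gamma)(u,w)\,du\Big\}.$$

For small $r$, the quantities $\alpha,\gamma,\pi,1-\pi,S$ and $pr(V=v)$ lie between $c$ and $C$ throughout $\Phi_s(r)$. Also $\operatorname{var}(Z\mid T\ge t)\ge cI$.

Given $T=t<\tau$, $\Delta=\delta$ and $V=v$, the density of $W$ with respect to $\mu(\cdot\mid V=v)$ is proportional to $e^{\beta^\top z(w)}S(t,w)$ if $\delta=1$, and to $\gamma(t,w)S(t,w)$ if $\delta=0$. Denoting this distribution by $\mu_{t,\delta,v}$, we have

$$\|\mu_{t,\delta,v}-\mu_{t',\delta,v}\|_{TV}\le C|t-t'|^{s_\delta},\qquad s_1=1,\quad s_0=s.\tag{5}$$

## A.2 Lemmas

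The first lemma supplies priors with matching moments. This device goes back at least to Lepski et al. (1999); see Wu and Yang (2019) and Shen et al. (2020) for related uses.

**Lemma 1** *Let $0<\kappa\le1$ and let $K\geq1$ be an integer. There are a number $\omega\in[\{\kappa/(4e)\}^K,1]$ and finitely supported distributions $\Pi_0,\Pi_1$ of $(y,\sigma)\in[1-\kappa,1+\kappa]\times\{-1,1\}$ with the following properties. The distribution of $y$ is the same under both and has mean one. For every polynomial $P$ of degree at most $K$,*

$$E_{\Pi_\theta}\{\sigma P(y)\}=\theta\omega P(0),\qquad\theta=0,1.$$

***Proof*** Put $x_i=1+\kappa i/K$ and $\ell_i=\prod_{j\ne i}x_j/(x_j-x_i)$ for $i=0,\dots,K$. Lagrange interpolation gives $\sum_i\ell_iP(x_i)=P(0)$, and

$$1\le\sum_i|\ell_i|\le(2K/\kappa)^K\sum_i\frac1{i!(K-i)!}\le(4e/\kappa)^K.$$

Let $\omega=1/\sum_i|\ell_i|$, let $x=x_i$ with probability $\omega|\ell_i|$, and put $y=x/E(x)$. Under $\Pi_1$, take $\sigma=\operatorname{sign}(\ell_i)$ when $x=x_i$. Under $\Pi_0$, take $\sigma$ to be an independent symmetric sign. □

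The next lemma uses the usual decomposition for matching estimators (Abadie and Imbens 2006).

**Lemma 2** *Let $J\subset[0,\tau)$ be an interval of length $h\ge1/n$. Let $|g(t,w)|\le1$, with $g(t,w)=0$ for $t\notin J$. For $\delta=0,1$,*

$$E\sup_t\Big|\frac1n\sum_iI(\Delta_i=\delta,T_i\ge t)g(T_i,W_i^*)-E\{I(\Delta=\delta,T\ge t)g(T,W)\}\Big|\le C\{(h/n)^{1/2}+hn^{-s_\delta}\}.$$

*The same holds with $\le t$ in place of $\ge t$.*

***Proof*** It suffices to treat one stratum $\{T<\tau,\Delta=\delta,V=v\}$. It has no complete case with probability at most $e^{-cn}$, which is negligible. Let $j(i)$ be the donor of subject $i$, and put $\bar g(t,t')=\int g(t,w)\,d\mu_{t',\delta,v}(w)$. Then

$$g(T_i,W_i^*)=\{g(T_i,W_{j(i)})-\bar g(T_i,T_{j(i)})\}+\{\bar g(T_i,T_{j(i)})-\bar g(T_i,T_i)\}+\bar g(T_i,T_i).$$

For the first term, condition on all $(T_i,\Delta_i,V_i,R_i)$ and group the subjects by donor. By missingness at random, the group sums are independent and centred. They are bounded by $2N_j$, where $N_j$ counts the recipients of donor $j$ with follow-up time in $J$. Donors are assigned monotonically in time, so a sum over $T_i\ge t$ consists of a tail sum of groups and part of one further group. By Doob's inequality, its expected supremum is at most $C(E\sum_jN_j^2)^{1/2}$.

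In time order, the subjects sharing a donor with $i$ lie between the second complete case to the left of $i$ and the second to its right. Given all $(T_l,\Delta_l,V_l)$, the $R_l$ are independent with success probabilities at least $c$. The expected number of these subjects is therefore at most $C$. Summing over $i$ with $T_i\in J$ gives $E\sum_jN_j^2\le Cnh$.

For the second term, the complete cases of the stratum have a subdensity bounded below on $[0,\tau)$. Given the data of subject $i$, the probability that $|T_i-T_{j(i)}|>x$ is therefore at most $(1-cx)^{n-1}$ for $x\le\tau$. By (5), the expected sum of the absolute values of the second terms is at most $Cnh\,n^{-s_\delta}$.

The third terms are independent and identically distributed, and have the required mean. Symmetrization, followed by Doob's inequality in time order, bounds the expected supremum of their centred sums by $C(nh)^{1/2}$. The version with $\le t$ follows by subtraction. □

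**Lemma 3** *Let $\hat m$ in (4) be any estimator of $m$ that is bounded by a constant. Suppose that $nh\to\infty$, $a_n\to0$ and*

$$\frac1{nh}\sum_i\Delta_iI(T_i\ge\tau-h)|\hat m(T_i)-m(T_i)|=O_P(a_n).$$

*With probability tending to one, (4) has a unique minimizer, and this minimizer is $\beta+O_P\{(nh)^{-1/2}+a_n\}$.*

***Proof*** Replacing $\hat m$ by $m$ changes $\nabla M_n(\beta)$ by $O_P(a_n)$. By Lemma 2 with $\delta=1$, the resulting expression differs by $O_P\{(nh)^{-1/2}\}$ from

$$-h^{-1}E\big[\Delta I(T\ge\tau-h)e^{-\beta^\top\{Z-m(T)\}}\{Z-m(T)\}\big],$$

which vanishes by (3). On $|b-\beta|\le1$, the Hessian is at least

$$\frac c{nh}\sum_i\Delta_iI(T_i\ge\tau-h)\{Z_i^*-\hat m(T_i)\}^{\otimes2}.$$

By the same two approximations and $\operatorname{var}(Z\mid T\ge t)\ge cI$, its smallest eigenvalue is bounded away from zero with probability tending to one. Convexity completes the proof. □

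## A.3 Proof of Theorem 1: Lower bounds

Changing only $\beta$, by $\varepsilon$, changes the distribution of one observation by $O(\varepsilon)$ in Hellinger distance. Le Cam's two-point argument gives $\varepsilon_n^*\ge cn^{-1/2}$ in all cases.

Now let $s<1/2$ and let $b\in\mathcal N$ be a unit vector. As in Robins and Ritov (1997) and Robins et al. (2009), we perturb two nuisance functions jointly on small cells.

*Choice of scales.* Take $K=1$ if $s=0$, and $K=\lceil\sqrt{\log n}\rceil$ otherwise. Apply Lemma 1 with $\kappa=\min(r,1)$. Divide $[0,\tau)$ into $L=\lceil n^{1+2/K}\rceil$ cells $I_l$ of length $\rho=\tau/L$. For a small constant $\eta\in(0,1)$, put

$$D=\omega\rho^s,\qquad h=(nD^2)^{-1/3},\qquad\varepsilon=\eta hD=\eta(D/n)^{1/3}.\tag{6}$$

The constants $C$ below do not depend on $\eta$. If $s=0$, then $D$ is constant. Otherwise $n^{-s}e^{-C\sqrt{\log n}}\le D\le C$. In both cases

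$$h\to0,\qquad n\rho\to0,\qquad n\varepsilon^4\to0,\qquad n\varepsilon^2h=\eta^2.\tag{7}$$

*Construction of the parameters.* Let $f_0=\lambda_0S_0$ and $k_0=\gamma_0S_0$ be the conditional subdensities of failure and censoring at $\phi_0$. Put

$$m_b(t)=E_{\phi_0}(b^\top Z\mid T\ge t),\qquad\xi(t,w)=b^\top z(w)-m_b(t),$$

$$\chi(t)=\min\{t/h,\,1,\,(\tau-t)/h\},\qquad G=\varepsilon\,\partial_t(\chi S_0\xi).$$

The functions $S_0$ and $\xi$ are bounded and have bounded time derivatives, so $|G|\le C\varepsilon/h$. Let $G_l(w)$ be the average of $G(\cdot,w)$ over $I_l$. Since $b\in\mathcal N$, we have $E_{\mu_0}\{S_0(t,W)\xi(t,W)\mid V\}=0$ for all $t$. Consequently,

$$E_{\mu_0}\{G_l(W)\mid V\}=0.\tag{8}$$

Let $\psi_l$ be the symmetric tent function of height two supported on $I_l$, so that $\int\psi_l=\rho$. For $\theta\in\{0,1\}$, draw $(y_l,\sigma_l)$, $l=1,\dots,L$, independently from $\Pi_\theta$. Set

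$$q(t,w)=\omega^{-1}\sum_l\sigma_lG_l(w)\psi_l(t),\qquad k=k_0+q.$$

Define a parameter $\phi$ by taking $\mu=\mu_0$,

$$\beta=\beta_0+\theta\varepsilon b,\qquad\alpha=\alpha_0e^{-\theta\varepsilon m_b},\qquad\pi(t,0,v)=y_l\pi_0(t,0,v)\quad(t\in I_l),$$

and $\pi=\pi_0$ for failures and for survivors. Then $\lambda=\lambda_0e^{\theta\varepsilon\xi}$. Finally, let $S$ solve

$$\partial_tS=-\lambda S-k,\qquad S(0,w)=1,$$

and put $\gamma=k/S$.

We check that $\phi\in\Phi_s(r)$. By (6), $|q|\le C\eta\rho^s$, and $q$ has Lipschitz constant at most $C\eta\rho^{s-1}$ in $t$. Thus $\|q\|_s\le C\eta$. From

$$\partial_t(S-S_0)=-\lambda(S-S_0)-(\lambda-\lambda_0)S_0-q$$

we obtain $|S-S_0|+|\partial_t(S-S_0)|\le C\eta$. For small $\eta$, both $S$ and $k$ are therefore bounded away from zero, and

$$\|\gamma-\gamma_0\|_s=\big\|\{q-\gamma_0(S-S_0)\}/S\big\|_s\le C\eta.$$

Also $|\pi-\pi_0|\le\kappa$, and $\beta$ and $\alpha$ change by $O(\varepsilon)$. Hence every realization of $\phi$ lies in $\Phi_s(r)$ for small $\eta$. Since $\partial_tS=-(\lambda+\gamma)S$, the function $S$ is its conditional at-risk probability.

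*The failures and the survivors.* Put $F=S-S_0(1-\theta\varepsilon\chi\xi)$, and define

$$\mathcal R=f_0\{e^{\theta\varepsilon\xi}(1-\theta\varepsilon\chi\xi)-1\},\qquad B(t,w)=\int_0^t(q-\theta G)(u,w)\,du.$$

Then $|\mathcal R|\le C\{\varepsilon(1-\chi)+\varepsilon^2\}$. Direct substitution gives

$$\lambda S-f_0=\lambda F+\mathcal R,\qquad\partial_tF=-\lambda F-\mathcal R-\partial_tB.$$

Moreover, $F(0,w)=0$ and $F(\tau,w)=S(\tau,w)-S_0(\tau,w)$.

The increment of $B$ over $I_l$ is $\rho(\sigma_l/\omega-\theta)G_l(w)$. These increments are independent and bounded by $C\rho$. They have mean zero because $E_{\Pi_\theta}\sigma_l=\theta\omega$. Within a cell, $B$ varies by at most $C\rho$. Doob's inequality gives $E_{\Pi_\theta}\sup_tB(t,w)^2\le C\rho$ for each $w$, while Gronwall's inequality gives

$$\sup_t|F(t,w)|\le C\{\varepsilon h+\varepsilon^2+\sup_t|B(t,w)|\}.$$

It follows that

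$$E_{\Pi_\theta}\int\Big[\int_0^\tau(\lambda S-f_0)^2dt+\{S(\tau,w)-S_0(\tau,w)\}^2\Big]d\mu_0(w)\le C(\varepsilon^2h+\varepsilon^4+\rho).\tag{9}$$

Let $P_\phi$ be the distribution of one observation. Define $Q_\phi$ by replacing the failure subdensity $\lambda S$ by $f_0$ and the mass $S(\tau,w)$ by $S_0(\tau,w)$, keeping $k$, $\pi$ and $\mu_0$. By (8), $Q_\phi$ is a probability distribution, and $(T,\Delta,V)$ has the same distribution under $Q_\phi$ as under $P_{\phi_0}$.

Let $\bar P_\theta$ and $\bar Q_\theta$ be the prior mixtures of $P_\phi^n$ and $Q_\phi^n$. As $f_0$ and $S_0$ are bounded below, the prior mean of the squared Hellinger distance $H^2(P_\phi,Q_\phi)$ is at most a constant times (9). Using $\|P^n-Q^n\|_{TV}\le\{nH^2(P,Q)\}^{1/2}$, Jensen's inequality and (7), we get

$$\|\bar P_\theta-\bar Q_\theta\|_{TV}\le C\eta+o(1).\tag{10}$$

*The censored subjects.* Under $Q_\phi$, the likelihood contributions of failures and survivors do not depend on $\phi$. A subject censored at $t\in I_l$ contributes

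$$y_l\pi_0(t,0,v)\{k_0(t,w)+\sigma_l\omega^{-1}G_l(w)\psi_l(t)\}$$

if complete. By (8), the contribution if incomplete is

$$\{1-y_l\pi_0(t,0,v)\}E_{\mu_0}\{k_0(t,W)\mid V=v\}.$$

Since $\sigma_l^2=1$, a product of at most $K$ such factors has the form $P_1(y_l)+\sigma_lP_2(y_l)$. Here $P_1$ and $P_2$ are polynomials of degree at most $K$, and $P_2(0)=0$ because $\sigma_l$ always appears multiplied by $y_l$. By Lemma 1, this product has the same mean under $\Pi_0$ and $\Pi_1$.

The cells are independent under the priors. The densities of $\bar Q_0$ and $\bar Q_1$ therefore agree whenever no cell contains more than $K$ censoring times. The complementary event has the same probability under both mixtures, and so

$$\|\bar Q_0-\bar Q_1\|_{TV}\le L(Cn\rho)^{K+1}\le C^{K+1}/n\to0.\tag{11}$$

For small $\eta$ and large $n$, (10) and (11) give $\|\bar P_0-\bar P_1\|_{TV}<1/2$. The two values of $\beta$ are $\varepsilon$ apart. An estimator within $\varepsilon/3$ of $\beta$ with probability at least $3/4$ throughout $\Phi_s(r)$ would force this total variation distance to be at least $1/2$. Hence $\varepsilon_n^*\ge\varepsilon/3$, and (6) gives the lower bounds in (b) and (c). □

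## A.4 Proof of Theorem 2

*(a)* Split $n^{-1}\sum_iI(T_i\ge t)Z_i^*$ into the contributions of survivors, failures and subjects censored before $\tau$. Given $T=\tau$ and $V$, the indicator $R$ is independent of $W$, and $pr(T=\tau,V=v,R=1)\ge c$. The contribution of the survivors thus has mean absolute error $O(n^{-1/2})$. Apply Lemma 2 with $J=[\tau-h,\tau)$ to the other two contributions, and the Dvoretzky–Kiefer–Wolfowitz inequality to the number at risk. This gives

$$\sup_{t\in J}|\hat m(t)-m(t)|=O_P(n^{-1/2}+hn^{-s}),$$

and Lemma 3 applies.

*(b) and (c).* Put

$$A_v(t,b)=\int_0^tE\{e^{(\beta-b)^\top Z}\mid T\ge u,V=v\}\,dA(u).$$

We claim that, for every fixed $M$,

$$\sup_{t,\,|b|\le M}|\hat A_v(t,b)-A_v(t,b)|=O_P(n^{-1/2}).\tag{12}$$

Replacing the denominator in $\hat A_v$ by $nY_v(T_i)$, where $Y_v(t)=pr(T\ge t,V=v)\ge c$, causes an error of this order. Expand $e^{-b^\top z}=\sum_j(-b)^jz^j/j!$ over multi-indices $j$. Apply Lemma 2 with $\delta=1$ and $J=[0,\tau)$ to each function $z(w)^jI(V=v)/Y_v(t)$. The expected errors sum to at most $Cn^{-1/2}\sum_j(M\|z\|_\infty)^{|j|}/j!$, which is $O(n^{-1/2})$. By (3), the means sum to $A_v(t,b)$. This proves (12).

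With $m_v(u)=E(Z\mid T\ge u,V=v)$,

$$A_v(t,b)=A(t)+(\beta-b)^\top\int_0^tm_v\,dA+O(|b-\beta|^2).\tag{13}$$

Part (c) follows from (12) and (13).

For (b), consider the seminorm

$$\|a\|_\phi=\max_{v,v'}\sup_t\Big|a^\top\int_0^t(m_v-m_{v'})\,dA\Big|.$$

At $\phi_0$ its null space is $\mathcal N$, because the $m_v$ are continuous and $\alpha_0>0$. On $\Phi_s(r)$ it differs from $\|a\|_{\phi_0}$ by $O(r)|a|$ as $r\to0$. If $\mathcal N=\{0\}$ and $r$ is small, then $\|a\|_\phi\ge c|a|$ throughout $\Phi_s(r)$.

By (a), the ball over which $\tilde\beta$ is defined contains $\beta$ with probability tending to one. On that event $|\tilde\beta-\beta|\le2n^{-1/4}$. Comparing the criterion at $\tilde\beta$ and at $\beta$, and using (12) and (13), gives

$$c|\tilde\beta-\beta|\le C|\tilde\beta-\beta|^2+O_P(n^{-1/2})=O_P(n^{-1/2}).\qquad\square$$

## A.5 Proof of Theorem 1: Upper bound in (c)

We construct a better estimator of $m$ from the first half of the sample, and compute (4) from the second half. The correction uses independent subsamples, in the spirit of Robins et al. (2008) and Newey and Robins (2018).

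Only the contribution of the subjects censored before $\tau$ needs improvement. Fix a stratum $\{T<\tau,\Delta=0,V=v\}$ and a coordinate of $Z$, again denoted by $Z$. Let $f$ be the subdensity of $T$ in the stratum, and let $f_1=\pi f$ be that of the complete cases. Then $c\le f_1\le f\le M$ for a constant $M$. With $\zeta(u)=E(Z\mid T=u,\Delta=0,V=v)$, we must estimate

$$\Psi(t)=\int_t^\tau\zeta(u)f(u)\,du,\qquad t\in[\tau-h,\tau).$$

By (5), $\zeta$ is $s$-Hölder continuous.

*Construction.* Put $a=(1-2s)/3$, $K=\lceil\sqrt{a\log n}\rceil$ and $\nu=n/\{4(K+2)\}$. Take $K+2$ disjoint subsamples whose sizes are independent Poisson variables with mean $\nu$. Their total size exceeds $\lfloor n/2\rfloor$ with probability at most $e^{-cn}$, and in that case we put $\hat m=0$. We may therefore analyse the subsamples as independent Poisson processes.

Divide $[0,\tau)$ into equal bins of length $\ell\asymp(\log n)^2/\nu$. Divide each bin into equal cells of length $\rho\asymp e^{-K}/\nu$. Only subjects in the fixed stratum are used below.

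On each bin, let $\hat\zeta$ be the average of $Z$ over the complete cases of the first subsample, or zero if there are none. Its mean $\bar\zeta$ is constant on bins, and

$$|\bar\zeta-\zeta|\le C(\ell^s+e^{-c\nu\ell})\le C\ell^s.$$

On each cell, let $\hat f$ be the number of subjects from the second subsample divided by $\nu\rho$. Define $\hat f_{1,1},\dots,\hat f_{1,K-1}$ likewise from the complete cases of the next $K-1$ subsamples. Put

$$\hat w=\frac{\hat f}M\sum_{j=0}^{K-1}\prod_{l=1}^j(1-\hat f_{1,l}/M).$$

Let $\bar f$ and $\bar f_1$ be the cell averages of $f$ and $f_1$. Each factor in $\hat w$ has second moment at most $C/(\nu\rho)$. By independence,

$$\bar w=E\hat w=\frac{\bar f}{\bar f_1}\{1-(1-\bar f_1/M)^K\},\qquad E\hat w^2\le K^2\{C/(\nu\rho)\}^K\le e^{K^2+CK}.\tag{14}$$

Summing over the last subsample, define

$$\hat\Psi(t)=\nu^{-1}\sum_iI(T_i\ge t)\big[\hat\zeta(T_i)+R_i\hat w(T_i)\{Z_i-\hat\zeta(T_i)\}\big].$$

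*Bias.* Independence and missingness at random give

$$E\hat\Psi(t)-\Psi(t)=\int_t^\tau(\bar wf_1-f)(\zeta-\bar\zeta)\,du.$$

By (14), replacing $\bar w$ by $\bar f/\bar f_1$ changes this by at most $Che^{-cK}\ell^s$. The function $f_1\bar f/\bar f_1-f$ is bounded and integrates to zero over every cell, while $\zeta-\bar\zeta$ varies by at most $C\rho^s$ on a cell. At most one cell is cut by $t$. Hence the bias is at most

$$Ch(e^{-cK}\ell^s+\rho^s)+C\rho\le ChD+C\rho,\qquad D=n^{-s}e^{-c_1\sqrt{\log n}},$$

for a constant $c_1>0$ not depending on $h$. Choose $h=(nD^2)^{-1/3}=n^{-a+o(1)}$.

*Variance.* The contributions of different bins to $\hat\Psi(t)$ are independent. The number of subjects from the last subsample in a bin has second moment at most $C(\nu\ell)^2$. Conditioning on that subsample and using (14), each contribution has second moment at most $C\ell^2e^{K^2+CK}$. At most $Ch/\ell$ bins contribute, so

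$$\operatorname{var}\hat\Psi(t)\le Ch\ell\,e^{K^2+CK}=n^{-a+o(1)}\,n^{-1+o(1)}\,n^{a+o(1)}=n^{-1+o(1)}.$$

Since $hD=n^{-(1+s)/3+o(1)}$ and $s<1/2$, it follows that $\sup_{t\ge\tau-h}E|\hat\Psi(t)-\Psi(t)|\le ChD$.

*Conclusion.* Sum these estimators over $v$ and add the contributions of failures and survivors, computed from the first half as in Appendix A.4. The latter have mean absolute error $O(n^{-1/2})$. Divide by the fraction at risk in the first half, and project onto a fixed ball containing the range of $z$, using zero if the risk set is empty. As $pr(T\ge t)\ge c$, the resulting estimator satisfies

$$\sup_{t\ge\tau-h}E|\hat m(t)-m(t)|\le ChD.$$

It is independent of the second half of the sample, so the condition of Lemma 3 holds for that half with $a_n=hD$. Since $(nh)^{-1/2}=hD=(D/n)^{1/3}$, the minimizer has error

$$O_P\big(n^{-(1+s)/3}e^{-c_1\sqrt{\log n}/3}\big).$$

This gives the upper bound with any $c<c_1/3$. □

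## A.6 Proof of Proposition 1

*(a)* Use Appendix A.3 with $s=0$ and $K=1$. Then $\varepsilon=\eta\omega^{1/3}n^{-1/3}$. Since $E_{\Pi_1}y_l=1$ and $E_{\Pi_1}\sigma_ly_l=0$, the likelihood contribution of a single censored subject averages to its value at $\phi_0$. Hence $\bar Q_1$ and $P_{\phi_0}^n$ have equal densities whenever the censoring times fall in distinct cells. By (10) and the probability bound in (11),

$$\|\bar P_1-P_{\phi_0}^n\|_{TV}\le C\eta+o(1).$$

For small $\eta$, the rejection probability averaged over the prior is thus at most $a+\epsilon$. The same bound then holds at some parameter in its support.

*(b)* Let $\mathcal M_0$ consist of the parameters at distance less than $r$ from $\phi_0$, in the metric of (2), that have $\mu=\mu_0$ and a censoring hazard that is Lipschitz in $t$ uniformly in $w$. Its closure $\mathcal M\subset\Phi_s(r)$ is a complete metric space. For $j=1,2,\dots$, put

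$$\mathcal F_j=\{\phi\in\mathcal M:\ pr_\phi(n^a|\hat\beta-\beta|>j)\le1/4\text{ for all }n\ge j\}.$$

These sets are closed, by Fatou's lemma and the continuity of $\phi\mapsto P_\phi^n$ in total variation.

If the assertion were false, the $\mathcal F_j$ would cover $\mathcal M$. By Baire's theorem, one of them would contain a ball of $\mathcal M$, which we may centre at some $\phi_1\in\mathcal M_0$. This parameter satisfies Assumptions 1–4, and its space $\mathcal N$ is $\mathbb R^p$ because $V$ is constant.

Apply Appendix A.3 around $\phi_1$ with a sufficiently small radius. Every parameter constructed there has a Lipschitz censoring hazard, so it belongs to $\mathcal M_0$ and to the ball. For all large $n$, the error of $\hat\beta$ exceeds $\varepsilon/3\ge n^{-(1+s)/3-o(1)}$ with probability greater than $1/4$ at one of these parameters. As $a>(1+s)/3$, this contradicts the definition of $\mathcal F_j$. □

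## References

Abadie, A., Imbens, G. (2006). Large sample properties of matching estimators for average treatment effects. *Econometrica*, *74*, 235–267.

Bartlett, J., Seaman, S., White, I., Carpenter, J. (2015). Multiple imputation of covariates by fully conditional specification: Accommodating the substantive model. *Statistical Methods in Medical Research*, *24*, 462–487.

Chen, H. Y., Little, R. (1999). Proportional hazards regression with missing covariates. *Journal of the American Statistical Association*, *94*, 896–908.

Chen, K. (2001). Generalized case-cohort sampling. *Journal of the Royal Statistical Society, Series B*, *63*, 791–809.

Cox, D. (1972). Regression models and life-tables. *Journal of the Royal Statistical Society, Series B*, *34*, 187–220.

Eriksson, F., Martinussen, T., Nielsen, S. F. (2020). Large sample results for frequentist multiple imputation for Cox regression with missing covariate data. *Annals of the Institute of Statistical Mathematics*, *72*, 969–996.

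Hou, Y., Li, Z. (2026). Minimax rates for pointwise CATE estimation: The role of design smoothness. arXiv:2610.18623.

Hsu, C.-H., Yu, M. (2017). Cox regression analysis with missing covariates via multiple imputation. arXiv:1710.04721.

Lepski, O., Nemirovski, A., Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, *113*, 221–253.

Mullahy, J. (1997). Instrumental-variable estimation of count data models: Applications to models of cigarette smoking behavior. *Review of Economics and Statistics*, *79*, 586–593.

Nan, B., Emond, M., Wellner, J. (2004). Information bounds for Cox regression models with missing data. *The Annals of Statistics*, *32*, 723–753.

Newey, W., Robins, J. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Pugh, M., Robins, J., Lipsitz, S., Harrington, D. (1993). *Inference in the Cox proportional hazards model with missing covariate data*. Technical Report, Harvard School of Public Health.

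Qi, L., Wang, C., Prentice, R. (2005). Weighted estimators for proportional hazards regression with missing covariates. *Journal of the American Statistical Association*, *100*, 1250–1263.

Robins, J., Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine*, *16*, 285–319.

Robins, J., Li, L., Tchetgen, E., van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections*, *2*, 335–421.

Robins, J., Tchetgen Tchetgen, E., Li, L., van der Vaart, A. (2009). Semiparametric minimax rates. *Electronic Journal of Statistics*, *3*, 1305–1321.

Shen, Y., Gao, C., Witten, D., Han, F. (2020). Optimal estimation of variance in nonparametric regression with random design. *The Annals of Statistics*, *48*, 3589–3618.

Wang, C. Y., Chen, H. Y. (2001). Augmented inverse probability weighted estimator for Cox missing covariate regression. *Biometrics*, *57*, 414–419.

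Wu, Y., Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *The Annals of Statistics*, *47*, 857–883.

Zhang, Z., Li, Y. (2026). Substantive-model-compatible multiple imputation for Cox regression with a diverging number of covariates. arXiv:2605.21757.
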